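\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\pad}[1]{\langle #1\rangle}
\newcommand{\Attn}{\mathrm{Attn}}
\newcommand{\FFN}{\mathrm{FFN}}
\newcommand{\TF}{\mathrm{TF}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bC{\mathbf C}\def\bE{\mathbf E}
\def\bK{\mathbf K}\def\bL{\mathbf L}\def\bM{\mathbf M}\def\bO{\mathbf O}
\def\bP{\mathbf P}\def\bQ{\mathbf Q}\def\bV{\mathbf V}\def\bW{\mathbf W}
\def\bX{\mathbf X}\def\ba{\mathbf a}\def\bb{\mathbf b}\def\bd{\mathbf d}
\def\be{\mathbf e}\def\bq{\mathbf q}\def\br{\mathbf r}\def\bs{\mathbf s}
\def\bu{\mathbf u}\def\bw{\mathbf w}\def\bx{\mathbf x}\def\bz{\mathbf z}
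\def\zero{\mathbf 0}\def\one{\mathbf 1}

\title{Transformers Express Numerical Linear Algebra Operations:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers with one or two layers can approximate ten basic operations of
numerical linear algebra, by a theorem of Ma, Gao, and Ng. We give a short proof
that needs only a first-order Taylor expansion and piecewise linear interpolation
in one variable. The key observation is that the softmax normalizations of two
heads cancel to first order if the heads give a blank token the fixed scores $0$
and $\log 2$ and scale the other scores suitably. Eight of the operations then
follow from one formula, with no feedforward network, and the other two need no
attention. The prompts are unchanged, and one layer suffices in every case. We
also recover the companion theorem on the conjugate gradient method.
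\end{abstract}

\noindent\textbf{Key words.} Transformers, softmax attention, numerical linear algebra

\noindent\textbf{MSC codes.} 65F10, 68T07

\section{Introduction}

The transformer of Vaswani et al.\ \cite{vaswani} acts on a matrix $\bP$, called
the prompt, whose columns are called tokens. In each layer, an attention module
with $h$ heads mixes the tokens, and a feedforward network (FFN) then treats them
one at a time. We use the same model as \cite{ma}:
\begin{equation}\label{model}
\begin{aligned}
\Attn(\bP)&=\bP+\sum_{i=1}^{h}\bW_V^{(i)}\bP\;
 \mathrm{softmax}\big((\bW_K^{(i)}\bP)\T\,\bW_Q^{(i)}\bP\big),\\
\FFN(\bP)&=\bW_2\,\ReLU(\bW_1\bP+\bb_1\one\T)+\bb_2\one\T,\\
\TF(\bP)&=\Attn(\bP)+\FFN(\Attn(\bP)).
\end{aligned}
\end{equation}
The softmax sends each column of scores $(z_i)_i$ to $(e^{z_i}/\sum_k e^{z_k})_i$,
and $\ReLU(s)=\max(s,0)$ is applied entrywise.

\subsection{Numerical Linear Algebra Operations}

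In \cite{charton}, Charton trained transformers to carry out matrix computations.
In \cite{giannou}, Giannou et al.\ constructed weights for such computations. They
linearized the softmax by making one score $C$ large and multiplying the others by
a small constant $c$. In \cite{gao}, Gao et al.\ used this device with a second
head that removes the constant term. In \cite[Theorem 2.1]{ma}, Ma, Gao, and Ng
combined it with the universal approximation theorem \cite{leshno} to obtain ten
basic operations with at most two layers and two heads. This is the theorem that
we reprove.

The obstacle in such arguments is the denominator of the softmax, which has also
been studied in other settings. In \cite{oswald}, von Oswald et al.\ expanded the
softmax to first order and proposed a second head to correct the offset. In
\cite{he}, He et al.\ analyzed two heads with small scores of opposite signs.
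There the denominator leaves a trace, and one obtains a product of centered
factors. In \cite[Appendix F]{ching}, Ching et al.\ recovered the uncentered
product with a wider prompt, two attention layers, and further FFN layers. In
\cite{saha}, Saha et al.\ removed the denominator with an extra token and a
network applied to the output of the head.

\subsection{Our Contributions}

We make the denominators of two heads cancel each other. For $m>n$ and $\bz$ in a
bounded subset of $\R^n$, as $t\to0$,
\begin{equation}\label{key}
\frac{m\,e^{mtz_i}}{m-n+\sum_{k=1}^n e^{mtz_k}}
=\frac{1+mtz_i+O(t^2)}{1+t\sum_k z_k+O(t^2)}
=1+mtz_i-t\sum_k z_k+O(t^2).
\end{equation}
The two unwanted terms, $1$ and $t\sum_k z_k$, do not depend on $m$. Subtracting
the case $m=n+1$ from the case $m=n+2$ therefore leaves $tz_i+O(t^2)$.

It follows that two heads can add a product $\bV\bK\T\bQ$ to the prompt. We then
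observe that, for every operation that moves information between tokens, the
\emph{whole difference between output and input} is one such product. This removes
the large constant $C$, the intermediate result that an FFN must rescale and
erase, and the universal approximation theorem. It also saves a layer for
$\bA\bB$ and $\bA\bb$.

A token with a constant score, small scores for the data, and the subtraction of
two heads all come from the works above. The cancellation between two scales is in
the spirit of Richardson extrapolation. Difference quotients and interpolation,
which we use for pointwise arithmetic, are standard in network approximation
(compare \cite{leshno}). What we add is the matching of scores in \eqref{key} and
the reduction of eight operations to a single product.

Section~\ref{ops} contains the theorem and its proof. Section~\ref{cg}, on which
that proof does not depend, treats the conjugate gradient method.
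Section~\ref{conc} concludes.

\subsection{Notations}

Matrices and vectors are set in bold, and $\|\cdot\|$ is the Frobenius norm. We
write $\bE_n$ for the $n\times n$ identity matrix, $\be_1,\dots,\be_n$ for its
columns, $\bO$ for the $n\times n$ zero matrix, and $\one$ for a vector of ones.
Semicolons stack blocks vertically. For a matrix $\bX$ with $n$ columns,
\[
\pad{\bX}=\begin{bmatrix}\zero&\bX\\ 1&\zero\T\\ \zero&\bE_n\end{bmatrix}
\]
is the prompt format of \cite{ma}: a blank token is placed in front, and the
positional encoding $\bE_{n+1}$ is placed below. All $O(\cdot)$ terms refer to
$t\to0$ with the dimensions fixed, and are uniform on bounded sets of data.

\section{Expressing Numerical Linear Algebra Operations}\label{ops}

Table~\ref{compare} compares the ingredients of the original proof with those of
ours.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}\hline
Ingredient & Proof in \cite{ma} & This proof\\ \hline
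Limits in the softmax & $C\to\infty$ and $c\to0$ & $t\to0$\\
Linearization and cancellation & quoted from \cite{gao,giannou} & equation \eqref{key}\\
Universal approximation theorem & used & not used\\
FFN applied to the result of attention & used & not used\\
Operations written out & four of ten & all ten\\
Layers for $\bA\bB$ and $\bA\bb$ & two & one\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs.}\label{compare}
\end{table}

We say that a transformer of a given size \emph{executes} an operation
$\bP\mapsto\bP'$ if, for every compact set of inputs and every $\varepsilon>0$,
one choice of weights gives $\|\TF(\bP)-\bP'\|<\varepsilon$ on the whole set.

\begin{theorem}\label{main}
Let the inputs be $\ba,\bb\in\R^n$ and $\bA,\bB\in\R^{n\times n}$. A one-layer
transformer executes each of the following operations:
\begin{enumerate}
\item[(i)] pointwise arithmetic, for $\square\in\{+,-,\cdot,\div\}$ and with all
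$b_i\ne0$ in the case of division,
\[
[\ba\T;\bb\T;\zero\T]\mapsto[\ba\T;\bb\T;(\ba\mathbin{\square}\bb)\T];
\]
\item[(ii)] the row shift, the column shift, and the vector transpose,
\[
[\ba\T;\bb\T]\mapsto[\bb\T;\ba\T],\qquad
\pad{\ba\ \ \bb;\,\zero\ \ \zero}\mapsto\pad{\bb\ \ \ba;\,\zero\ \ \zero},\qquad
\pad{\ba\T;\bO}\mapsto\pad{\ba\be_n\T;\zero\T};
\]
\item[(iii)] the inner and outer products,
\[
\pad{\ba\T;\bb\T;\zero\T}\mapsto\pad{\ba\T;\bb\T;(\ba\T\bb)\be_n\T},\qquad
\pad{\ba\T;\bb\T;\bO}\mapsto\pad{\ba\T;\bb\T;\ba\bb\T};
\]
\item[(iv)] the matrix transpose and the matrix products, with $\bw\in\R^n$ fixed,
\begin{align*}
\pad{\bA;\bO}&\mapsto\pad{\bA\T;\bO},&
\pad{\bA;\bB;\bO}&\mapsto\pad{\bA;\bB;\bA\T\bB},\\
\pad{\bA;\bB;\bO}&\mapsto\pad{\bA;\bB;\bA\bB},&
\pad{\bA;\bb\T;\bO}&\mapsto\pad{\bA;\bb\T;\bA\bb\bw\T}.
\end{align*}
\end{enumerate}
For (i) and the row shift, one head with zero weights suffices. For the other
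eight operations, two heads suffice and the FFN can be zero.
\end{theorem}

These are the prompts and the numbers of heads in \cite[Theorem 2.1]{ma}. The
choice $\bw=\be_j$ places $\bA\bb$ in any desired column of its block. The
two-layer statements of \cite{ma} for $\bA\bB$ and $\bA\bb$ follow by appending a
layer with zero weights.

We first realize \eqref{key} by attention. Call a matrix \emph{readable} from
$\bX\in\R^{\ell\times n}$ if it has the form $\bL\bX+\bC$ with $\bL$ and $\bC$
fixed. In particular, any stack of constant rows and multiples of rows of $\bX$ is
readable.

\begin{lemma}\label{product}
Let $\bV\in\R^{\ell\times n}$ and $\bK,\bQ\in\R^{p\times n}$ be readable from
$\bX$. There are two-head attention modules, indexed by $t>0$, such that
\[
\Attn(\pad{\bX})=\pad{\bX+\bV\bK\T\bQ+O(t)}.
\]
\end{lemma}

\begin{proof}
If $\bM=\bL\bX+\bC$, then $[\bL\ \ \zero\ \ \bC]\pad{\bX}=[\zero\ \ \bM]$. Also,
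every constant row of length $n+1$ is a combination of the positional rows. So,
labelling the heads by $m\in\{n+1,n+2\}$, we can choose weights with
\[
\bW_K\pad{\bX}=\begin{bmatrix}\zero&\bK\\ \log(m-n)&\zero\T\end{bmatrix},\quad
\bW_Q\pad{\bX}=\begin{bmatrix}\zero&mt\,\bQ\\ 1&\one\T\end{bmatrix},\quad
\bW_V\pad{\bX}=\pm\frac mt\begin{bmatrix}\zero&\bV\\ \zero&\zero\end{bmatrix},
\]
where the sign is $+$ for $m=n+2$ and $-$ for $m=n+1$. Each column of scores is
$[\log(m-n);\,mt\bz]$, where $\bz$ is the corresponding column of
$[\zero\ \ \bK\T\bQ]$. Let $\bs_m$ consist of the last $n$ entries of its softmax.
The $i$th entry of $m\bs_m$ is the left side of \eqref{key}. Hence the two heads add
\[
t^{-1}\bV\big((n+2)\bs_{n+2}-(n+1)\bs_{n+1}\big)=\bV\bz+O(t)
\]
to the first $\ell$ entries of the token, and nothing to the others. For the blank
token, $\bz=\zero$ and $m\bs_m=\one$, so the addition is exactly zero.
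\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{The eight operations on prompts $\pad{\bX}$.} Each of them changes one block
of rows of $\bX$. The change, output minus input, equals $\bV\bK\T\bQ$ for the
following readable matrices.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|c|c|c|c}
\text{Operation}&\text{Block}&\text{Change}&\bV&\bK&\bQ\\ \hline
\text{column shift}&\text{first $n$ rows}&[\,\bb-\ba\ \ \ \ba-\bb\,]
  &[\ba\ \ \bb]&\bE_2&\one\one\T-2\bE_2\\
\text{vector transpose}&\text{first $n$ rows}&\ba\be_n\T-\be_1\ba\T
  &\bE_n&[\ba\T;\be_1\T]&[\be_n\T;-\ba\T]\\
\text{inner product}&\text{last row}&(\ba\T\bb)\be_n\T&\ba\T&\bb\T&\be_n\T\\
\text{outer product}&\text{last $n$ rows}&\ba\bb\T&\bE_n&\ba\T&\bb\T\\
\text{matrix transpose}&\text{first $n$ rows}&\bA\T-\bA
  &\bE_n&[\bA;\bE_n]&[\bE_n;-\bA]\\
\bA\T\bB&\text{last $n$ rows}&\bA\T\bB&\bE_n&\bA&\bB\\
\bA\bB&\text{last $n$ rows}&\bA\bB&\bA&\bE_n&\bB\\
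\bA\bb&\text{last $n$ rows}&\bA\bb\bw\T&\bA&\bb\T&\bw\T
\end{array}
\]
Extend $\bV$ by zero rows outside the block and set the FFN to zero.
Lemma~\ref{product} with small $t$ gives the result. (For the column shift, the
lemma is applied to a matrix with two columns.)

\emph{The row shift and pointwise arithmetic.} Set the attention weights to zero.
The FFN sees the entries $a,b$ of one token. For the row shift it must add
$(b-a,\,a-b)$, and for (i) it must add $(0,\,0,\,a\mathbin{\square}b)$. Since
$s=\ReLU(s)-\ReLU(-s)$, an FFN computes every linear map exactly. This settles the
row shift, addition, and subtraction.

For multiplication, let $\varphi(s)=s^2/2$. For division, choose $\delta>0$ with
$|b|\ge2\delta$ on the compact set of inputs, and let
$\varphi(s)=\log\max(|s|,\delta)$. For small $t>0$, the quotient
\[
\big(\varphi(b+ta)-\varphi(b)\big)/t
\]
equals $ab+ta^2/2$ or $t^{-1}\log(1+ta/b)$, respectively. Given $\eta>0$, we can
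therefore fix $t$ so that it is within $\eta$ of $a\mathbin{\square}b$ for all
inputs. On a compact interval containing all values of $b$ and $b+ta$, replace
$\varphi$ by a piecewise linear interpolant $c+\sum_k c_k\ReLU(s-s_k)$ with error
less than $t\eta$. The quotient becomes an FFN in $(a,b)$ that differs from
$a\mathbin{\square}b$ by less than $3\eta$. Take $\eta=\varepsilon/(3\sqrt n)$.
\end{proof}

\begin{remark}
The second head cannot be dropped for the inner product when $n\ge3$, whatever the
FFN. Consider one layer with one head, and inputs supported on the first two
coordinates. The last token is then constant, so it gives the token holding
$(a_i,b_i)$ a score $\mu a_i+\nu b_i+\gamma_i$ with constant coefficients. After
exchanging the roles of $\ba$ and $\bb$ if necessary, there is $\rho\in[-1,1]$
with $\mu\rho+\nu=0$. Let $s_1,s_2$ be the resulting softmax weights for $i=1,2$
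at $(\ba,\bb)=(\be_1-\be_2,\zero)$, and put
$\bu=(s_2\be_1-s_1\be_2)/(s_1+s_2)$. For the two inputs
$(\be_1-\be_2\pm\rho\bu,\ \pm\bu)$, the last token has the same scores and
receives the same weighted average, so its output is the same. The inner products
are $\pm1+\rho\|\bu\|^2$. Thus the error is at least $1$ at an input with entries
in $[-2,2]$. For a separation of one and two heads on a discrete task, see
\cite{order}.
\end{remark}

\section{Expressing the Conjugate Gradient Algorithm}\label{cg}

Lemma~\ref{product} also yields \cite[Theorem 3.1]{ma}. Let $\bA$ be symmetric
positive definite. The conjugate gradient method \cite{hs} for $\bA\bx=\bb$ starts
from $\bd_0=\br_0=\bb-\bA\bx_0$ and sets
\[
\bx_{k+1}=\bx_k+\alpha_k\bd_k,\qquad
\br_{k+1}=\br_k-\alpha_k\bA\bd_k,\qquad
\bd_{k+1}=\br_{k+1}+\beta_{k+1}\bd_k,
\]
where $\alpha_k=\|\br_k\|^2/(\bd_k\T\bA\bd_k)$ and
$\beta_{k+1}=\|\br_{k+1}\|^2/\|\br_k\|^2$. If $\br_k=\zero$, then $\bd_k=\zero$,
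and we put $\alpha_k=\beta_{k+1}=0$. The iterates satisfy the classical
identities \cite{hs}
\begin{equation}\label{orth}
\bd_k\T\br_k=\|\br_k\|^2,\qquad \bd_{k+1}\T\bA\bd_k=0.
\end{equation}
Following \cite{ma}, we store the input and the $k$th state as
\[
\bX_{\rm in}=[\bA;\bb\T;\bO;\bx_0\be_n\T;\bO;\bO],\qquad
\bX_k=[\bA;\bb\T;\bd_k\be_n\T;\bx_k\be_n\T;\br_k\be_n\T;\bO].
\]
The last zero block is displayed in \cite{ma} only after preprocessing. We include
it from the start because a layer preserves the size of its prompt.

\begin{theorem}\label{cgthm}
Let $\mathcal K$ be a compact set of triples $(\bA,\bb,\bx_0)$ with $\bA$
symmetric positive definite, let $T\in\mathbb N$, and let $\varepsilon>0$. There
are one-layer, two-head transformers $\TF_{\rm pre}$ and $\TF_{\rm loop}$ such
that, throughout $\mathcal K$,
\[
\big\|\TF_{\rm loop}^{\,k}\big(\TF_{\rm pre}(\pad{\bX_{\rm in}})\big)
-\pad{\bX_k}\big\|<\varepsilon\qquad(0\le k\le T).
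\]
\end{theorem}

The statement in \cite{ma} allows four heads in $\TF_{\rm pre}$. In this section,
convergence of maps means uniform convergence on compact sets, and we use two
standard facts. First, every continuous map between Euclidean spaces is a limit of
ReLU networks with one hidden layer \cite{leshno}. Second, if $f_j\to f$ and
$h_j\to h$ with $f$ and $h$ continuous, then $f_j\circ h_j\to f\circ h$. Indeed,
on a compact set the $h_j$ eventually take values in one closed ball, on which $f$
is uniformly continuous.

We begin with a single iteration. Some care is needed because the denominators
vanish when the method terminates.

\begin{lemma}\label{step}
There is a continuous map $F$ of $\R^{(5n+1)\times n}$ into itself with
$F(\bX_k)=\bX_{k+1}$ for all $k$ and all triples in $\mathcal K$, and there are
one-layer, two-head transformers acting as $\pad{\bX}\mapsto\pad{F_j(\bX)}$ with
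$F_j\to F$.
\end{lemma}

\begin{proof}
Let $[\lambda,\Lambda]\subset(0,\infty)$ contain the eigenvalues of all the
matrices in $\mathcal K$, and put $\kappa=\Lambda/\lambda$. Let $\mathcal S$ be
the closed set of $\bu=(\bd,\bx,\br,\bq)\in\R^{4n}$ with
\[
\|\br\|\le\|\bd\|,\qquad \bd\T\bq\ge\lambda\|\bd\|^2,\qquad
\|\bq\|\le\Lambda\|\bd\|.
\]
On $\mathcal S$, put $g(\bu)=\zero$ if $\bd=\zero$, and otherwise put
\[
\alpha=\frac{\|\br\|^2}{\bd\T\bq},\quad \br'=\br-\alpha\bq,\quad
\beta=-\frac{\bq\T\br'}{\bd\T\bq},\quad
g(\bu)=(\br'+\beta\bd,\ \bx+\alpha\bd,\ \br',\ \zero)-\bu .
\]
Then $0\le\alpha\le1/\lambda$, $\|\br'\|\le(1+\kappa)\|\bd\|$, and
$|\beta|\le\kappa(1+\kappa)$. Hence $\|g(\bu)\|$ is at most a constant times
$\|\bd\|$, and $g$ is continuous on $\mathcal S$. Extend it continuously to
$\R^{4n}$ by Tietze's theorem.

Define $F$ in two stages. First add $\bK\T\bQ$ to the last block of $\bX$, where
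$\bK$ and $\bQ$ are its first and third blocks. Then add $g(\bu)$ to the last $4n$
entries $\bu$ of each column. At $\bX_k$, the first stage gives
$\bu=(\bd_k,\bx_k,\br_k,\bA\bd_k)$ in the last column and $\bu=\zero$ in the
others. The first identity in \eqref{orth} and the Cauchy--Schwarz inequality show
that $\bu\in\mathcal S$. The second shows that $\beta=\beta_{k+1}$ when
$\bd_k\ne\zero$. Thus $F(\bX_k)=\bX_{k+1}$, also after termination.

Lemma~\ref{product}, with $\bV$ equal to $\bE_n$ in the last block and zero
elsewhere, approximates the first stage. For the second, take networks $g_j\to g$.
Since $g(\zero)=\zero$, we may subtract $g_j(\zero)$ from the output bias, and then
the blank token is left unchanged. The compositions $F_j$ converge to $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cgthm}]
The matrices
\[
\bV=[\bO;\zero\T;\bE_n;\bO;\bE_n;\bO],\qquad
\bK=[\bb\T;\bA],\qquad \bQ=[\be_n\T;-\bx_0\be_n\T]
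\]
are readable from $\bX_{\rm in}$. Since $\bK\T\bQ=\br_0\be_n\T$, the polynomial
map $H(\bX)=\bX+\bV\bK\T\bQ$ sends $\bX_{\rm in}$ to $\bX_0$.
Lemma~\ref{product} with $t=1/j$ gives two-head layers
$\pad{\bX}\mapsto\pad{H_j(\bX)}$ with $H_j\to H$. By Lemma~\ref{step},
$F_j^k(H_j(\bX_{\rm in}))\to F^k(\bX_0)=\bX_k$ uniformly on $\mathcal K$ for each
$k\le T$. Choose $j$ large.
\end{proof}

\section{Concluding Remarks}\label{conc}

We derived the ten operations of \cite{ma} from two difference quotients, one in
the attention module and one in the FFN, and no operation needs both. Any other
update of the form $\bV\bK\T\bQ$ with readable factors can be treated in the same
way.

Like the original theorems, these results concern expressiveness in exact
arithmetic and make no claim about training. Our value weights grow like $1/t$ for
an error of order $t$, and the two heads nearly cancel. It would be useful to
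determine the accuracy attainable in floating-point arithmetic, in particular over
many conjugate gradient steps.

\end{document}
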